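# Learning Against a Slowly-Switching Partner: Tight Regret and a Phase Transition in Decentralized Multi-Agent RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent in an episodic Markov game whose partner is unobserved, may react to past play, and has switching cost at most $N$. Mao et al. treat this problem as non-stationary reinforcement learning and obtain regret $\widetilde O(N^{1/3}T^{2/3})$ over $T$ steps. We determine how far this bound can be improved. Up to factors polynomial in the size of the game and $\log T$, the minimax regret against the best fixed policy is
$$\sqrt T+\min\{N^2,\sqrt{NT}\}.$$
Thus the first $T^{1/4}$ switches are free, while from $T^{1/3}$ switches on, competing with one policy is as hard as competing with the best response of every episode. The second term is forced by a known game with four states and horizon $O(\log T)$. The matching algorithm runs exponential weights on doubly robust value estimates and is not computationally efficient. We also show that the rate becomes $\sqrt{NT}$ as soon as the comparator may change once, that it becomes $\sqrt T+N$ if the partner signals its switches, and that without signals no algorithm can adapt to an unknown $N$.

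## 1. Introduction

In decentralized multi-agent reinforcement learning (RL), an agent shares its environment with a partner whose actions it cannot see. Each policy of the partner induces a different Markov decision process (MDP), so a partner that learns makes the agent's problem non-stationary. If the partner is unrestricted, competing with the best fixed policy can take a number of episodes exponential in the horizon (Tian et al. 2021).

Mao et al. (2020, Section 8) avoid this difficulty by assuming that the partner has switching cost $N=O(T^\beta)$, as several learning algorithms do. Their RestartQ-UCB algorithm then has dynamic regret $\widetilde O(T^{(\beta+2)/3})$. Their guarantee for teams (Theorem 6 there) uses this bound only to compare the agent with one fixed policy, that is, to control the *static* regret. There are two natural guesses for the optimal static regret.

- **Relearning after every switch.** Solving $N$ problems of length $T/N$ costs $\sqrt{NT}$. To our knowledge this is the best rate previously known. It follows from Wei and Luo (2021) when the partner is oblivious.
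- **A fixed price per switch.** Hard instances such as that of Tian et al. (2021) change the partner's policy in every episode. Running one until the budget is spent suggests the rate $\sqrt T+N$.

We show that neither guess is correct. The optimal exponent of $T$ is
$$\alpha(\beta)=\begin{cases}1/2,&0\le\beta\le 1/4,\\ 2\beta,&1/4\le \beta\le 1/3,\\ (1+\beta)/2,&1/3\le\beta\le 1.\end{cases}\tag{1}$$

| Comparator | Result | Regret | Comment |
|---|---|---|---|
| Dynamic | Mao et al. (2020) | $N^{1/3}T^{2/3}$ | model-free |
| Dynamic | Wei and Luo (2021) | $\sqrt{NT}$ | oblivious partner |
| One or more changes | **Theorems 2 and 5** | $\sqrt{NT}$ | tight |
| Static | **Theorems 1, 2 and 5** | $\sqrt T+\min\{N^2,\sqrt{NT}\}$ | tight |
| Static | **Theorem 4** | $\sqrt T+N$ | tight, signalled switches |

*Table 1. Regret against a partner with switching cost $N$, omitting factors polynomial in the size of the game and $\log T$. Bold entries are from this paper and allow a reactive partner.*

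**Main Contributions.**

1. We prove a lower bound of $\widetilde\Omega(\min\{N^2,\sqrt{NT}\})$ on static regret. It holds even if the agent knows the game and the partner observes only the states.
2. We give an algorithm, Hedge-DR, that matches it. In particular, $\sqrt T$ static regret survives $T^{1/4}$ unobserved switches, where the earlier bound gives $T^{5/8}$.
3. We show that competing with a single change of policy is as hard as minimizing dynamic regret.
4. We show that $N$ must be known in advance, unless the partner signals when it switches. Signals also reduce the $N^2$ term to $N$.

**Related Works.** The closest lower bounds are those of Tian et al. (2021) and Liu et al. (2022), who hide a combination lock behind an unrestricted opponent. Our construction contains such a lock, built from a parity computation like that of Abbasi-Yadkori et al. (2013). It also withdraws an opportunity when the learner looks for it, as Marinov and Zimmert (2021) do for switching bandits. The new ingredient is a gate that lets one *fixed* policy use the lock during only one of many phases. This produces the factor $N^2$.

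Because of these hardness results, work on unobserved opponents has focused on Nash-value benchmarks, which are weaker than the best fixed policy (Tian et al. 2021, Liu et al. 2026a,b). Liu et al. (2022) control static regret by exponential weights over policies, but need the opponent's policy to be revealed. Jin et al. (2023) obtain static regret $\widetilde O(\sqrt T+C)$, where $C$ is the total distance of the transitions from one fixed kernel. A single switch can make $C$ linear in $T$. Gerogiannis et al. (2026) prove a $\sqrt{NT}$ lower bound for piecewise-stationary MDPs, which concerns dynamic regret.

Our algorithm borrows the doubly robust estimator of Kallus and Uehara (2020), implicit exploration (Neu 2015), and the amortized bonus of Jin et al. (2023).

**Outline.** Section 2 defines the problem. Sections 3 and 4 present and analyze Hedge-DR. Section 5 treats unknown switching costs, Section 6 gives the lower bounds, and Section 7 concludes. Complete proofs are in the appendices.

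## 2. Preliminaries

**Model:** An agent and a partner play $M\ge2$ episodes of $H$ steps, and $T=MH$. The state space $\mathcal S$ has $S$ elements, and the agent has $A$ actions. At each step, a reward in $[0,1]$ and a next state are drawn from a law that depends on the step, the state and both actions. As in Mao et al., the game may be viewed as a team with a common reward. The partner's objective plays no role.

Before episode $m$, the partner selects a Markov policy $\nu^m$, possibly randomized, and an adversary selects the initial state $s_1^m$. Both choices may depend on all earlier episodes. The agent observes only the states, its own actions, and the rewards $R_h^m$.

**Switching Cost:** We assume that, with probability one,
$$\sum_{m=1}^{M-1}\big|\{(h,s):\nu_h^m(s)\ne\nu_h^{m+1}(s)\}\big|\le N,$$
where $1\le N\le M$ is an integer. Except in Section 5, the agent knows $N$.

**Regret:** Let $\Pi$ be the set of the agent's $A^{SH}$ deterministic Markov policies. Let $V^m(\pi)$ be the expected return of $\pi$ against $\nu^m$ from $s_1^m$. Let $\mathcal F_k\subseteq\Pi^M$ contain the sequences that change at most $k$ times, so that $|\mathcal F_k|\le(MA^{SH})^{k+1}$. Define
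$$\mathcal R_k=\mathbb E\Big[\max_{f\in\mathcal F_k}\sum_{m=1}^MV^m(f_m)-\sum_{m=1}^M\sum_{h=1}^HR_h^m\Big].$$
Then $\mathcal R_0$ is the static regret. A best response needs to change only when the partner does, so $\mathcal R_N$ is the dynamic regret and $\mathcal R_k\le\mathcal R_N$ for all $k$.

**Notation:** A *triple* is $z=(h,s,a)$, and $Z=SAH$ is the number of triples. We set $\ell=2+\lceil\log_2M\rceil$. The Hellinger distance is $D(p,q)=\|\sqrt p-\sqrt q\|_2$. It dominates the total variation distance, and $D^2\le\min\{2,\mathrm{KL}\}$. The symbol $\lesssim$ hides a fixed polynomial in $S,A,H$ and $\log M$.

## 3. Algorithm: Hedge-DR

The agent replaces each reward by a random bit with that mean, which changes no value. A visit to $z$ in episode $m$ then yields an *outcome* in $\{0,1\}\times\mathcal S$, whose law we denote by $P^m(\cdot\mid z)$.

Hedge-DR keeps an estimate $\hat P^m$ of this kernel and a distribution $p_m$ on $\Pi$. Let $\hat V_{m,h}^\pi$ and $\hat Q_m^\pi$ be the value functions of $\pi$ under $\hat P^m$, with $\hat V^\pi_{m,H+1}=0$. Let $\hat d_m^\pi(z)$ be the probability under $\hat P^m$ that $\pi$ visits $z$ from $s_1^m$. For a parameter $\gamma$, define
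$$\hat d_m(z)=\sum_\pi p_m(\pi)\hat d_m^\pi(z),\qquad w_m^\pi(z)=\frac{\hat d_m^\pi(z)}{\hat d_m(z)+\gamma},\qquad C_m(\pi)=\sum_zw_m^\pi(z).$$
The number $C_m(\pi)$ is large when $\pi$ goes where the agent rarely goes. For $\gamma\le1$, the definitions give
$$H/2\le C_m(\pi)\le H/\gamma,\qquad\sum_\pi p_m(\pi)C_m(\pi)\le Z.\tag{2}$$

> **Algorithm 1: Hedge-DR**
>
> **Input:** a class $\mathcal F_k$, a number $\gamma\in[M^{-1/2},1]$, and an integer $E\ge0$.
>
> **Initialize:** $\eta=\gamma/(112H^6)$ and $\kappa=\lceil2S\ln(M+1)+\ln(ZM^2T^6)\rceil$. Let $q_1$ be uniform on $\mathcal F_k$, and let each $\hat P(\cdot\mid z)$ be uniform.
>
> **For** $m=1,\dots,M$:
>
> 1. Observe $s_1^m$. Let $p_m$ be the law of $f_m$ when $f\sim q_m$.
> 2. Give each triple $z$ the *label* $\big(\text{total number of revisions so far},\ s_1^m,\ z,\ \lfloor\log_2(\hat d_m(z)+\gamma)\rfloor\big)$. Set $u_m=1$ if one of these labels has appeared in fewer than $E$ earlier episodes, and $u_m=0$ otherwise.
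> 3. Draw a policy from $p_m$ and play it, visiting $z_1^m,\dots,z_H^m$.
> 4. For every $\pi\in\Pi$, compute
> $$\widetilde V_m(\pi)=\hat V_{m,1}^\pi(s_1^m)+\sum_{h=1}^Hw_m^\pi(z_h^m)\big[R_h^m+\hat V_{m,h+1}^\pi(s_{h+1}^m)-\hat Q_m^\pi(z_h^m)\big],$$
> $$b_m(\pi)=22H^4(\gamma+4Hu_m)\,C_m(\pi).$$
> Set $q_{m+1}(f)\propto q_m(f)\exp\big(\eta\widetilde V_m(f_m)+\eta b_m(f_m)\big)$.
> 5. For each visited $z$, consider the visits to $z$ since its last revision, or since the start if there was none. Let $\hat p_n$ be the empirical law of the latest $n$ of their outcomes. If $nD^2(\hat p_n,\hat P(\cdot\mid z))>9\kappa$ for some $n$, *revise* $\hat P(\cdot\mid z)$ to one such $\hat p_n$.

Step 5 changes the model only when the data contradict it. The correction term in Step 4 cancels the first-order effect of model errors, and the bonus $b_m$ compensates for what remains. The agent cannot tell when these errors occur, so Step 2 pays the compensation in advance, once for each label.

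## 4. Analysis

For an integer $N'\ge0$, let $U_{N'}=(Z+AN')\ell$ and $E_{N'}=40\kappa U_{N'}$.

**Theorem 1.** (Static) *With $k=0$, $\gamma=M^{-1/2}$ and $E=E_N$, Hedge-DR satisfies $\mathcal R_0\lesssim\sqrt M+N^2$.*

The proof rests on three lemmas. Write $\mathbb E_m$ for expectation given the earlier episodes, $\nu^m$ and $s_1^m$. We measure the error of the model by
$$D_m(z)=D\big(P^m(\cdot\mid z),\hat P^m(\cdot\mid z)\big),\qquad\varepsilon_m=\mathbb E_m\sum_{h=1}^HD_m^2(z_h^m)\in[0,2H].$$
The first lemma says that the model is accurate and rarely revised.

**Lemma 1.** *With probability at least $1-2T^{-6}$, the following holds for every interval $I$ of episodes. If the switching cost between episodes of $I$ is at most $N'$, then at most $U_{N'}$ revisions occur in $I$, and $\sum_{m\in I}\varepsilon_m\le E_{N'}$.*

The second says that the bias of $\widetilde V_m$ scales with $\varepsilon_m$ rather than $\sqrt{\varepsilon_m}$.

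**Lemma 2.** *Let $\Gamma_m(\pi)=H^4(\gamma+\varepsilon_m)C_m(\pi)$. For all $m$ and $\pi$,*
$$\big|\mathbb E_m\widetilde V_m(\pi)-V^m(\pi)\big|\le21\Gamma_m(\pi),\qquad\mathbb E_m\widetilde V_m(\pi)^2\le\frac{8\Gamma_m(\pi)}{\gamma},\qquad|\widetilde V_m(\pi)|\le\frac{2H^2}{\gamma}.$$

The third says that every fixed policy collects enough bonus to cover this bias.

**Lemma 3.** *Suppose that, for every label, the sum of $\varepsilon_m$ over the episodes in which it appears is at most $E$. Then, for every $\pi\in\Pi$,*
$$\sum_m\varepsilon_mC_m(\pi)\le4H\sum_mu_mC_m(\pi).$$

There are about $N$ labels, and each is paid about $N$ times. This explains the $N^2$ in Theorem 1. For large $N$ it is cheaper to drop these payments and increase $\gamma$, which also controls the dynamic regret.

**Theorem 2.** (Dynamic) *With $k=N$, $\gamma=\sqrt{N/M}$ and $E=0$, Hedge-DR satisfies $\mathcal R_N\lesssim\sqrt{NM}$.*

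Using the better of the two settings gives $\mathcal R_0\lesssim\sqrt M+\min\{N^2,\sqrt{NM}\}$.

## 5. Unknown Switching Costs

Both settings above depend on $N$. For oblivious changes, Double-Restart Q-UCB (Mao et al. 2020) and the reduction of Wei and Luo (2021) need no such knowledge. Against a reactive partner it is necessary, even for static regret.

**Theorem 3.** (No adaptation) *Let $H\ge2\ell+2$ and $\rho\ge1$, and consider the four-state game of Section 6. If an algorithm has $\mathcal R_0\le\rho$ against every partner that never switches, then it has $\mathcal R_0\ge M/8$ against some partner with switching cost at most $119\ell\rho$.*

For example, $\sqrt M$ regret against a fixed partner implies linear regret against some partner with $\widetilde O(\sqrt M)$ switches. Marinov and Zimmert (2021) prove a related obstruction for switching regret in bandits, where static regret causes no difficulty.

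A little communication removes the problem. Say that the partner *signals* if it sends the agent a content-free message between episodes at most $N$ times, and changes its policy only at those times.

**Theorem 4.** (Signals) *Against a signalling partner, a version of Hedge-DR that does not know $N$ satisfies $\mathcal R_0\lesssim\sqrt M+N$. Conversely, in the game of Section 6, every algorithm has $\mathcal R_0\ge\frac3{16}\lfloor N/(7\ell)\rfloor$ against some oblivious signalling partner.*

## 6. Lower Bounds

The next theorem shows that the $N^2$ term cannot be avoided. It applies to all algorithms, including those that use history-dependent policies.

**Theorem 5.** *Let $H\ge2\ell+2$ and $K=\lfloor N/(7\ell)\rfloor\ge1$. There is a game with four states, a fixed initial state, two agent actions and five partner actions with the following property. For every algorithm, even one that knows the game and $N$,*

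*(a) some partner forces $\mathcal R_0\ge\frac1{32}\min\{K^2,\sqrt{KM}\}$;*

*(b) some partner forces $\mathcal R_1\ge\frac1{32}\sqrt{KM}$.*

*These partners have switching cost at most $N$, observe only the states, and play a deterministic policy in each episode.*

**The game.** The states are $\mathsf{gate}$, $\mathsf{safe}$, $0$ and $1$, and every episode starts at $\mathsf{gate}$. The agent's action $a$ is a bit. The partner's action is either a pair of bits $(x,y)$ or the symbol $*$.

- *Gate (steps $1,\dots,\ell$).* At $\mathsf{gate}$, the agent passes the step if the partner plays a pair with $x=a$. Otherwise it moves to $\mathsf{safe}$. Passing step $\ell$ leads to state $0$, and we call this an *entry*.
- *Lock (steps $\ell+1,\dots,2\ell+1$).* From $\sigma\in\{0,1\}$, the next state is $\sigma\oplus ax\oplus y$ if the partner plays $(x,y)$. It is a fair coin if the partner plays $*$.
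- *Reward (step $H$).* The reward is $3/4$ at $\mathsf{safe}$ and $\sigma$ at $\sigma\in\{0,1\}$.

All other transitions leave the state unchanged, and all other rewards are zero.

*Proof sketch.* The partner divides time into $W\le K$ phases, each with its own key for the gate. An entry normally earns $1/2$ on average, so it costs $1/4$. During one secret phase, however, a secret action sequence earns $1$ in the lock. The partner conceals this by redrawing the lock after each entry, which it can afford $K$ times.

To expose the secret phase, the agent must therefore enter $K$ times in most phases, at a cost of order $WK$. Otherwise it loses order $M/W$ to the fixed policy that knows both secrets. That policy pays nothing in the other phases, because the gate turns it away. Optimizing $W$ gives (a).

A comparator that may change once does not need the keys to vary. This lifts the constraint $W\le K$ and gives (b). The full proof is in Appendix C. ∎

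A two-armed bandit with unknown means forces regret $\Omega(\sqrt M)$ without any switches (Auer et al. 2002). Together with Theorems 1, 2 and 5, this determines the exponents.

**Corollary 1.** *Let $N=\lfloor M^\beta\rfloor$ with $\beta\in[0,1]$. Consider all games with $S=4$, $A=2$, five partner actions and $H=2\ell+2$. Up to polylogarithmic factors, the minimax static regret is $T^{\alpha(\beta)}$, with $\alpha$ as in (1). For every $k\ge1$, the minimax value of $\mathcal R_k$ is $T^{(1+\beta)/2}$ up to such factors.*

**Remark 1.** The game must grow with $\log M$. Treating the policies as bandit arms gives static regret $\widetilde O(H\sqrt{A^{SH}M})$ against any partner. Corollary 1 identifies the best exponents that are compatible with polynomial dependence on $S$, $A$ and $H$.

**Remark 2.** Our lower bounds concern regret, and do not apply to the weaker guarantee for $(\lambda,\mu)$-smooth teams. Substituting the agent's team-optimal policy into the smoothness inequality shows that this policy secures a $\lambda/(1+\mu)$ share of the optimum against every partner. That share is therefore also attained by any algorithm with small Nash-value regret.

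## 7. Concluding Remarks

We have determined the optimal dependence of regret on the switching cost of a hidden, reactive partner. The exponent $(\beta+2)/3$ of Mao et al. can be lowered to $(1+\beta)/2$ for dynamic regret and to $\alpha(\beta)$ for static regret, and no further. Our upper bounds are statistical: Hedge-DR enumerates policies, and its polynomial factors are not optimized. Theorem 5 relies on the partner's ability to react. For oblivious partners, our results place the static regret between $\sqrt T+N$ and $\sqrt T+\min\{N^2,\sqrt{NT}\}$, and the exact rate remains open.

## Appendix A. Proofs of the Technical Lemmas

### A.1. Proof of Lemma 1

We use the following bound from the method of types (Cover and Thomas 2006, Theorem 11.2.1). If $\hat p$ is the empirical law of $n$ independent draws from a law $p$ on $2S$ points, then
$$\Pr[n\,\mathrm{KL}(\hat p\|p)>\kappa]\le(n+1)^{2S}e^{-\kappa}.$$

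Fix $z$ and $i$. The law $p$ of the $i$-th visit to $z$ is determined before its outcome is drawn. We may therefore generate this outcome and the following ones from an independent sequence with law $p$, for as long as the law at $z$ remains $p$. Take a union bound over $z$, $i$ and $n$. With probability at least $1-T^{-6}$, any $n$ consecutive visits to a triple that share a law $p$ satisfy
$$D(\hat p,p)\le\sqrt{\kappa/n}.\tag{3}$$

Assume (3) and fix $I$. A *stretch* is a maximal sequence of consecutive visits to one triple within $I$ that share a law. One unit of switching cost affects $A$ triples, so there are at most $Z+AN'$ stretches.

*Revisions.* Consider a stretch with law $p$. After its first revision, all later revisions in the stretch use only visits from the stretch. Suppose such a later revision uses $n$ visits, and let $e=D(\hat P(\cdot\mid z),p)$ be the error before it. By Step 5 and (3),
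$$3\sqrt{\kappa/n}<e+\sqrt{\kappa/n}.$$
Hence $e>2/\sqrt M$, and the new error is at most $\sqrt{\kappa/n}<e/2$. Since $e\le\sqrt2$, there are at most $\log_2M$ later revisions. The stretch thus contains at most $\ell-1$ revisions, which proves the first claim.

*Errors.* The revisions split each stretch into at most $\ell$ runs, on each of which the error $e$ is constant. If a run has $n\ge2$ visits, its first $n-1$ visits triggered no revision, so $e\le4\sqrt{\kappa/(n-1)}$. Every run therefore satisfies $ne^2\le16\kappa+2\le18\kappa$. With $Y_m=\sum_hD_m^2(z_h^m)$, we obtain
$$\sum_{m\in I}Y_m\le18\kappa U_{N'}.$$

We have $Y_m\in[0,2H]$, and $e^{-t}\le1-t/2$ on $[0,1]$. It follows that $\mathbb E_m\exp\big(\frac{\varepsilon_m}{4H}-\frac{Y_m}{2H}\big)\le1$. By Markov's inequality and a union bound, with probability at least $1-T^{-6}$ all intervals satisfy
$$\sum_{m\in I}\varepsilon_m\le2\sum_{m\in I}Y_m+4H\ln(M^2T^6).$$
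Under (3), the right side is at most $36\kappa U_{N'}+4H\kappa\le E_{N'}$. ∎

### A.2. Proof of Lemma 2

We drop the index $m$. Let $d^\pi$ and $d$ be the analogues of $\hat d^\pi$ and $\hat d$ under the true kernel. Set
$$\varepsilon^\pi=\sum_zd^\pi(z)D^2(z),\qquad\hat\varepsilon^\pi=\sum_z\hat d^\pi(z)D^2(z).$$
Then $\varepsilon=\sum_\pi p(\pi)\varepsilon^\pi=\sum_zd(z)D^2(z)$.

*Visit probabilities.* Let $\mathbb P_j$ be the law of the trajectory of $\pi$ when the first $j$ steps follow $P$ and the rest follow $\hat P$. The laws $\mathbb P_j$ and $\mathbb P_{j-1}$ differ only in the kernel of step $j$, so
$$D^2(\mathbb P_j,\mathbb P_{j-1})=\sum_{z\text{ at step }j}d^\pi(z)D^2(z).$$
The triangle and Cauchy–Schwarz inequalities give $D^2(\mathbb P_H,\mathbb P_0)\le H\varepsilon^\pi$. Exchanging $P$ and $\hat P$ gives the bound $H\hat\varepsilon^\pi$. By data processing, for each $h$,
$$\sum_{z\text{ at step }h}\Big(\sqrt{d^\pi(z)}-\sqrt{\hat d^\pi(z)}\Big)^2\le H\min\{\varepsilon^\pi,\hat\varepsilon^\pi\}.\tag{4}$$
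The function $(\sqrt t-\sqrt{t'})^2$ is jointly convex. Averaging over $\pi\sim p$ yields, for each $z$,
$$\Big(\sqrt{d(z)}-\sqrt{\hat d(z)}\Big)^2\le H\varepsilon,\qquad\hat d(z)\le2d(z)+2H\varepsilon,\qquad d(z)\le2\hat d(z)+2H\varepsilon.\tag{5}$$
We will also use the elementary inequality
$$|t-t'|\le(\sqrt t-\sqrt{t'})^2+2\sqrt t\,|\sqrt t-\sqrt{t'}|\qquad(t,t'\ge0).\tag{6}$$

*Bias.* For $z$ at step $h$, let
$$g(z)=\sum_{r,s'}(P-\hat P)(r,s'\mid z)\big[r+\hat V_{h+1}^\pi(s')\big].$$
The bracket lies in $[0,H]$, so $|g(z)|\le H\min\{1,D(z)\}$. Telescoping along a trajectory of $\pi$ gives $V(\pi)=\hat V_1^\pi(s_1)+\sum_zd^\pi g$. The definition of $\widetilde V$ gives $\mathbb E_m\widetilde V(\pi)=\hat V_1^\pi(s_1)+\sum_zw^\pi d\,g$. Since $w^\pi(\hat d+\gamma)=\hat d^\pi$,
$$\mathbb E_m\widetilde V(\pi)-V(\pi)=\sum_zw^\pi(d-\hat d)g-\gamma\sum_zw^\pi g+\sum_z(\hat d^\pi-d^\pi)g.\tag{7}$$
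We bound the absolute value of each term.

By (5), (6) and $d(z)D^2(z)\le\varepsilon$, every $z$ satisfies
$$|d-\hat d|\,|g|\le H\big(H\varepsilon+2\sqrt H\varepsilon\big)\le3H^2\varepsilon.$$
The first term of (7) is thus at most $3H^2\varepsilon C(\pi)$. The second is at most $H\gamma C(\pi)$.

For the third term, apply (6) with $t=\hat d^\pi(z)$, then Cauchy–Schwarz and (4) summed over $h$. This bounds it by
$$H\Big(H^2\hat\varepsilon^\pi+2\sqrt{\hat\varepsilon^\pi}\sqrt{H^2\hat\varepsilon^\pi}\Big)\le3H^3\hat\varepsilon^\pi.$$
By (5) and $D^2\le2$,
$$\hat\varepsilon^\pi=\sum_zw^\pi(\hat d+\gamma)D^2\le(6H\varepsilon+2\gamma)C(\pi).$$
The three terms therefore total at most $21\Gamma(\pi)$.

*Size and second moment.* Each bracket in the definition of $\widetilde V$ lies in $[-H,H]$, and $w^\pi\le1/\gamma$. Hence $|\widetilde V(\pi)|\le H+H^2/\gamma\le2H^2/\gamma$.

By (5), $d\,w^\pi\le2+2H\varepsilon/\gamma\le2H(\gamma+\varepsilon)/\gamma$. By Cauchy–Schwarz, the second moment of the correction term is at most
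$$H^3\sum_zd\,(w^\pi)^2\le2\Gamma(\pi)/\gamma.$$
By (2), also $\hat V_1^\pi(s_1)^2\le H^2\le2\Gamma(\pi)/\gamma$. Thus $\mathbb E_m\widetilde V(\pi)^2\le8\Gamma(\pi)/\gamma$. ∎

### A.3. Proof of Lemma 3

Fix a label with triple $z$, and let $\Lambda$ be the set of episodes in which it appears. On $\Lambda$ the model and the initial state are constant, and so is $\hat d_m^\pi(z)$. The denominator $\hat d_m(z)+\gamma$ varies by a factor of at most two. Hence $w_m^\pi(z)\in[\omega,2\omega]$ on $\Lambda$ for some $\omega\ge0$.

The first $\min\{|\Lambda|,E\}$ episodes of $\Lambda$ have $u_m=1$. Therefore
$$\sum_{m\in\Lambda}\varepsilon_mw_m^\pi(z)\le2\omega\min\{2H|\Lambda|,E\}\le4H\omega\min\{|\Lambda|,E\}\le4H\sum_{m\in\Lambda}u_mw_m^\pi(z).$$
The labels partition the pairs $(m,z)$, so summing over labels proves the lemma. ∎

## Appendix B. Proofs of the Upper Bounds

We first derive a bound that holds for all inputs. Let $G_m=\widetilde V_m+b_m$, and decompose
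$$V^m=(V^m-\widetilde V_m-22\Gamma_m)+G_m+(22\Gamma_m-b_m).\tag{8}$$
By (2), $b_m\le110H^6/\gamma$. With Lemma 2, this gives $\eta(|\widetilde V_m|+b_m)\le1$.

For the first term of (8), use $e^t\le1+t+t^2$ for $|t|\le1$, together with Lemma 2 and $8\eta\le\gamma$. For every $\pi$,
$$\mathbb E_me^{-\eta\widetilde V_m(\pi)}\le\exp\big(-\eta V^m(\pi)+22\eta\Gamma_m(\pi)\big).$$
So for each $f\in\mathcal F_k$, the variable $\exp\big(\eta\sum_m(V^m-\widetilde V_m-22\Gamma_m)(f_m)\big)$ has mean at most one. By Jensen's inequality,
$$\mathbb E\max_f\sum_m(V^m-\widetilde V_m-22\Gamma_m)(f_m)\le\frac{\ln|\mathcal F_k|}{\eta}.$$

For the second term, apply the same inequality for $e^t$ to the normalizing constants of $q_m$. This gives the usual exponential-weights bound
$$\max_f\sum_mG_m(f_m)\le\frac{\ln|\mathcal F_k|}{\eta}+\sum_m\langle p_m,G_m+\eta G_m^2\rangle.$$
We have $\eta G_m^2\le2\eta\widetilde V_m^2+2b_m$ and $16\eta\le\gamma$. Lemma 2 then gives
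$$\mathbb E_m[G_m+\eta G_m^2]\le V^m+22\Gamma_m+3b_m.$$

The agent's expected return in episode $m$ is $\langle p_m,V^m\rangle$. Combining these bounds with (2) and (8), we obtain
$$\mathcal R_k\le\frac{2\ln|\mathcal F_k|}{\eta}+ZH^4\,\mathbb E\sum_m(88\gamma+22\varepsilon_m+264Hu_m)+22H^4\,\mathbb E\max_f\sum_m(\varepsilon_m-4Hu_m)C_m(f_m).\tag{9}$$

Before taking expectations, the last two terms are always at most $O(ZH^5M)$ and $O(H^6M^{3/2})$. The failure event of Lemma 1 therefore contributes $O(Z)$. We work on the event of Lemma 1 from now on, where $\sum_m\varepsilon_m\le E_N\lesssim N$.

**Proof of Theorem 1.** Lemma 3 applies with $E=E_N$, so the maximum in (9) is nonpositive. The last coordinate of a label takes at most $\ell$ values, so at most $(U_N+1)SZ\ell$ labels appear. Each sets $u_m=1$ at most $E_N$ times, and hence $\sum_mu_m\lesssim N^2$. Then (9) gives
$$\mathcal R_0\lesssim\gamma^{-1}+\gamma M+N^2\lesssim\sqrt M+N^2.\qquad∎$$

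**Proof of Theorem 2.** Here $u_m=0$ for all $m$. By (2), the maximum in (9) is at most $HE_N/\gamma$. Also $\ln|\mathcal F_N|\lesssim N$. Thus
$$\mathcal R_N\lesssim N/\gamma+\gamma M+N\lesssim\sqrt{NM}.\qquad∎$$

**Proof of the upper bound in Theorem 4.** Take $k=0$, $\gamma=M^{-1/2}$ and $E=E_0$, and append to each label the number of signals received so far. Each label now appears only within an interval without switches. By Lemma 1, the hypothesis of Lemma 3 holds, and the proof of that lemma is unchanged.

The counts of revisions and signals are nondecreasing, so together they take at most $U_N+N+1$ values. Hence $\sum_mu_m\le(U_N+N+1)SZ\ell E_0\lesssim N$, and (9) gives $\mathcal R_0\lesssim\sqrt M+N$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1. The Partners

We identify integers in $\{0,\dots,2^\ell-1\}$ with strings of $\ell$ bits, and recall that $2^\ell\ge4M$. The partner *uses key* $j$ if it plays $(j_i,0)$ at $\mathsf{gate}$ in each step $i\le\ell$. The agent then enters exactly when its first $\ell$ actions spell $j$. The partner plays $*$ wherever we specify nothing else.

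To *arm* the lock with a secret $\theta\in\{0,1\}^\ell$, the partner draws $x,y\in\{0,1\}^\ell$ uniformly. In both lock states it plays $(x_i,y_i)$ at step $\ell+i$, for $i\le\ell$. At step $2\ell+1$ it plays
$$\big(0,\ 1\oplus\langle\theta,x\rangle\oplus y_1\oplus\dots\oplus y_\ell\big),$$
where the inner product is taken modulo two.

Suppose the agent enters and plays $a\in\{0,1\}^\ell$ in steps $\ell+1,\dots,2\ell$. Its final state is then
$$1\oplus\langle a\oplus\theta,x\rangle.\tag{10}$$
An entry into an armed lock with $a=\theta$ is a *hit*, and it earns $1$.

**Lemma 4.** *Suppose the agent enters an armed lock, and $(x,y)$ is uniform given its history. Then each of the first $\ell$ lock transitions is a fair coin given the agent's past. If $a\ne\theta$, so is the last transition.*

*Proof.* Fix $i\le\ell$, the vector $x$, and the first $i$ lock actions. Each sequence of $i$ resulting states is produced by exactly one choice of $y_1,\dots,y_i$. Its likelihood is therefore $2^{-i}$, whatever the value of $x$. This proves the first claim, and shows that $x$ is still uniform given the first $\ell$ actions and states. If $a\ne\theta$, the bit (10) is then uniform. ∎

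Fix integers $K\ge1$ and $1\le W\le M$, and keys $j_1,\dots,j_W\in\{1,\dots,M\}$. Let $L=\lfloor M/W\rfloor$, and divide the first $WL$ episodes into $W$ phases of length $L$.

- The **idle partner** uses key $j_i$ in phase $i$ and key $0$ in any remaining episodes. It never arms the lock.
- The **partner $(J,\theta)$** behaves like the idle partner before phase $J$. In phase $J$ it uses key $j_J$, arms the lock with $\theta$, and redraws $(x,y)$ after every entry. After the $K$-th entry of this phase, or at the end of the phase if that comes first, it *shuts down*. From then on it uses key $0$ and plays $*$ in the lock.

These partners observe only whether an entry occurred. A change of key costs at most $\ell$. The lock changes at most $K+1$ times, at a cost of at most $2(\ell+1)$ each time. If the key changes at most $K$ times, the total switching cost is at most
$$\ell K+2(\ell+1)(K+1)\le7\ell K.\tag{11}$$

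Define the agent's *shortfall* against a partner as
$$\mathbb E\Big[\tfrac34M+\tfrac14(\text{number of armed episodes})-\text{total reward}\Big].$$

**Lemma 5.** *If the shortfall against the idle partner is at most $WK/16$, then the shortfall against some partner $(J,\theta)$ is at least $L/8$.*

*Proof.* Episodes without an entry reveal nothing about $(x,y)$, and this pair is redrawn after each entry. Lemma 4 therefore applies to every entry into an armed lock.

Given the agent's history just before the last lock transition, its expected reward is $3/4$ without an entry, $1$ for a hit, and $1/2$ for any other entry. So every episode contributes a nonnegative amount to the shortfall, and an armed episode without a hit contributes at least $1/4$.

Against the idle partner, the shortfall is a quarter of the expected number of entries. By hypothesis, this number is at most $WK/4$.

Let $\mathcal G_{J,\theta}$ be the event that phase $J$ has fewer than $K$ entries and that none of them has $a=\theta$. Choose $(J,\theta)$ uniformly, independently of a run against the idle partner. By Markov's inequality and a union bound, $\mathcal G_{J,\theta}$ fails with probability at most
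$$\frac{WK/4}{WK}+\frac M{2^\ell}\le\frac12.$$
Fix $(J,\theta)$ for which $\mathcal G_{J,\theta}$ has probability at least $1/2$ against the idle partner.

Consider any history of the agent through phase $J$ that belongs to $\mathcal G_{J,\theta}$. Along it, the idle partner and the partner $(J,\theta)$ use the same keys. By Lemma 4, all its lock transitions are fair coins under both. The history thus has the same probability under the two partners.

Hence $\mathcal G_{J,\theta}$ has probability at least $1/2$ against $(J,\theta)$ as well. On this event, all $L$ episodes of phase $J$ are armed and contain no hit. The shortfall is therefore at least $\frac12\cdot\frac L4$. ∎

No partner uses the key $2^\ell-1$. The *safe policy*, which plays this key at the gate, always earns $3/4$. Against the idle partner, $\mathcal R_0$ and $\mathcal R_1$ are therefore at least the shortfall.

### C.2. Proof of Theorem 5

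(a) Take $W=\min\{K,\lceil\sqrt{M/K}\rceil\}$ and $j_i=i$. The key changes at most $W\le K$ times, so by (11) every partner has switching cost at most $N$.

Consider the fixed policy that plays $J$ at the gate and $\theta$ in the lock. Against the partner $(J,\theta)$, its value is $1$ in every armed episode. In every other episode the key differs from $J$, and its value is $3/4$. So $\mathcal R_0$ is at least the shortfall against this partner too. By Lemma 5, some partner forces
$$\mathcal R_0\ge\min\{WK/16,\ L/8\}.$$

We have $WK\ge\min\{K^2,\sqrt{KM}\}$. Since $K\le M$, we also have $W\le2\sqrt{M/K}$, and hence $L\ge M/(2W)\ge\sqrt{KM}/4$. This proves (a).

(b) Take $W=\lceil\sqrt{M/K}\rceil$ and $j_i=1$ for all $i$. The key changes at most once, so (11) still applies.

Consider the comparator that follows the safe policy before phase $J$, and afterwards plays key $1$ at the gate and $\theta$ in the lock. It changes at most once. Against the partner $(J,\theta)$, its value is $1$ in armed episodes and $3/4$ otherwise. By Lemma 5, some partner forces
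$$\mathcal R_1\ge\min\{WK/16,\ L/8\}\ge\sqrt{KM}/32.\qquad∎$$

### C.3. Proof of Theorem 3

Take $W=1$, $j_1=1$ and $K=\lceil16\rho\rceil\le17\rho$, so that $L=M$. The idle partner never switches, so the shortfall against it is at most $\rho\le K/16$. By Lemma 5 and the comparator of Theorem 5(a), some partner $(1,\theta)$ forces $\mathcal R_0\ge M/8$. By (11), its switching cost is at most $119\ell\rho$. ∎

### C.4. Proof of the Lower Bound in Theorem 4

Let $K=\lfloor N/(7\ell)\rfloor$. In the first $K$ episodes, the partner uses key $1$ and arms the lock with $\theta$, drawing a new $(x,y)$ for each episode. It signals after each of these episodes and shuts down after the last. This partner is oblivious, and its switching cost is at most $N$ by (11).

Compare it with the partner that uses the same keys and signals but never arms the lock. By Lemma 4, a history in which none of the first $K$ episodes has an entry with $a=\theta$ is equally likely under both. Averaging over $\theta$, there is a secret for which a hit has probability at most $M2^{-\ell}\le1/4$.

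As in Lemma 5, the shortfall is then at least $\frac34\cdot\frac K4$. It equals the regret against the fixed policy that plays key $1$ and then $\theta$. Hence $\mathcal R_0\ge3K/16$. ∎
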